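# Sharp Convergence Rates for Exact Replica Exchange on Stored Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

ENCORE (Yu et al., 2026) samples a reweighted generative model by replica exchange between stored generation trajectories. Its convergence theorem requires the incremental weights to be bounded away from zero and infinity, which rules out hard constraints and Gaussian guidance. We remove this hypothesis and identify the rate. For arbitrary potentials and proposals, the time to reach accuracy $\varepsilon$ is bounded on both sides by quantiles of one explicit variable, the largest *look-ahead weight* stored in the ladder. The bounds agree up to constants for polynomial tails, and up to a factor $\log(1/\varepsilon)$ in general. They lead to necessary and sufficient conditions for polynomial, geometric and uniform ergodicity. Under the original hypothesis, we reduce the worst-case mixing bound for $N$ levels from $N\Gamma^{N+1}$ to $N^5\Gamma\log(2N\Gamma)$, where $\Gamma$ is the product of the weight ranges. The exponent one is optimal. For diffusions with bounded log-potentials, the unguided ladder mixes in time polynomial in $N$, while guidance destroys geometric ergodicity, with a rate that we compute.

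## 1 Introduction

Many uses of a pretrained diffusion model call for samples from a law proportional to $G_0\,p_0$, where $p_0$ is the output law of the model and $G_0$ encodes a reward, a likelihood or a constraint. Sequential Monte Carlo (SMC) addresses this task with a population of particles (Wu et al., 2023; Singhal et al., 2025). Replica exchange addresses it with a Markov chain on a ladder of intermediate laws.

Yu et al. (2026) made the second approach exact by letting each replica keep the trajectory that generated it. Their main theorem (Theorem 3.1) shows that the resulting chain, ENCORE, preserves the target. It also shows that the chain is uniformly ergodic when every incremental weight is bounded above and below.

However, a hard constraint gives zero weights, and a guided Gaussian proposal typically gives unbounded ones. In these cases the theorem does not say whether the chain converges. Where it does apply, its bound is large. For an unguided diffusion with a bounded reward and $N$ levels, it guarantees mixing only after $e^{\Theta(N^2)}$ iterations.

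We replace the convergence part of that theorem by a characterisation that needs no assumption on the weights (Theorem 1). A replica has to delete its stored states one at a time before it can be redrawn. The time needed to delete a state depends on its own weight and on the mass of its descendants at lower levels. The product of the two is the look-ahead weight. We show that these single-replica delays determine the rate of the whole interacting, non-reversible chain. We then give explicit bounds in $N$ (Theorem 2) and apply both results to diffusions (Corollary 3).

| | Yu et al. (2026) | This paper |
|---|---|---|
| Convergence | if weights are bounded on both sides | always, from almost every start |
| Rate for unbounded weights | none | upper and lower bounds |
| Polynomial ergodicity | no criterion | iff look-ahead weights have the matching moment |
| Geometric or uniform ergodicity | if weights are bounded on both sides | iff weights are bounded above |
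| Worst-case mixing time | $O(N\Gamma^{N+1})$ | $O(N^5\Gamma\log(2N\Gamma))$, and $\Gamma/4$ can be necessary |

## 2 Background

### 2.1 The Trajectory Ladder

A sampler on a standard Borel space draws $z_N\sim\eta$ and then $z_{n-1}\sim P_{n-1|n}(\cdot\mid z_n)$. Let $\mathbb X_n$ be the space of trajectories $(z_N,\dots,z_n)$. Write $\mathcal T$ for deletion of the last state and $u|_n$ for the prefix of $u$ in $\mathbb X_n$.

We are given finite potentials $G_N\equiv1$, $G_{N-1},\dots,G_1>0$ and $G_0\ge0$, with $Z_n:=\mathbb E[G_n(z_n)]\in(0,\infty)$. The level law $\pi_n$ on $\mathbb X_n$ is the path law of the sampler reweighted by $G_n(z_n)/Z_n$. The last state of a draw from $\pi_0$ follows the target.

We are also given proposals with $P_{n-1|n}(\cdot\mid z)\ll Q_{n-1|n}(\cdot\mid z)$. Let $Q_n$ be the kernel from $\mathbb X_n$ to $\mathbb X_{n-1}$ that appends a draw from $Q_{n-1|n}$, and put $q_n:=\pi_nQ_n$. Then

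$$
\pi_{n-1}=w_n\,q_n,\qquad w_n:=\frac{Z_n}{Z_{n-1}}\,\frac{G_{n-1}(z_{n-1})}{G_n(z_n)}\,\frac{dP_{n-1|n}}{dQ_{n-1|n}}(z_{n-1}\mid z_n). \tag{1}
$$

We add a level $N+1$ that holds the empty trajectory, with $Q_{N+1}:=\eta$ and $w_{N+1}:=1$.

### 2.2 The ENCORE Chain

The state is a ladder $x=(x_0,\dots,x_N)$ of replicas $x_n\in\mathbb X_n$, with target $\Pi:=\pi_0\otimes\dots\otimes\pi_N$. *Exchange $n$* acts on $(x_{n-1},x_n)=(v,y)$. It draws $u\sim Q_n(\cdot\mid y)$ and moves to $(u,\mathcal Tv)$ with probability $\min\{1,w_n(u)/w_n(v)\}$, read as one if $w_n(v)=0$. Thus exchange $N+1$ redraws $x_N$ from $\eta$. Under $\Pi$, the accepted moves have the symmetric measure

$$
q_n(dv)\,q_n(du)\,\min\{w_n(v),w_n(u)\}. \tag{2}
$$

Iteration $m\in\mathbb Z$ performs all exchanges $n\equiv m\pmod 2$. They act on disjoint levels, so the kernel $K_m$ of the iteration is $\Pi$-reversible. We write $K_{l:m}:=K_{l+1}\cdots K_m$.

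Yu et al. redraw $x_N$ at every iteration. After the first iteration, each extra redraw replaces an unused fresh draw and has no effect on the law. They also allow optional $\pi_n$-invariant local moves, which we omit except where stated.

### 2.3 Measures of Convergence

Define

$$
\beta(m):=\int\Pi(dx)\,\mathrm{TV}\big(K_{0:m}(x,\cdot),\Pi\big),\qquad m_{\rm av}(\varepsilon):=\min\{m\ge1:\beta(m)\le\varepsilon\}.
$$

Thus $\beta$ is the $\beta$-mixing coefficient of the stationary chain. The worst-case mixing time $m_{\rm mix}$ is the least $m$ with $\sup_x\mathrm{TV}(K_{0:m}(x,\cdot),\Pi)\le1/4$.

Let $\gamma_n:=\sup w_n/\inf w_n$ and $\Gamma:=\prod_{n=1}^N\gamma_n$. Yu et al. assume $\Gamma<\infty$ and bound the worst-case distance by $(1-\Gamma^{-(N+1)})^{\lfloor m/(2N+2)\rfloor}$.

## 3 Results

### 3.1 Look-Ahead Weights and the Rate of Convergence

For $k\le n$, let $\nu_{k,n}$ be the law of $u|_n$ when $u\sim\pi_k$. Define $h_{k,k}:=1$ and, for $n>k$,

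$$
W_{k,n}:=w_n\,h_{k,n-1},\qquad h_{k,n}:=Q_nW_{k,n}.
$$

Induction using (1) gives

$$
\nu_{k,n-1}=W_{k,n}\,q_n,\qquad \nu_{k,n}=h_{k,n}\,\pi_n. \tag{3}
$$

We call $W_{k,n}$ a *look-ahead weight*. For $n\le N$ it equals

$$
W_{k,n}=\frac{Z_n}{Z_k}\,\frac{\mathbb E[G_k(z_k)\mid z_{n-1}]}{G_n(z_n)}\,\frac{dP_{n-1|n}}{dQ_{n-1|n}}(z_{n-1}\mid z_n).
$$

This is the incremental weight with $G_{n-1}$ replaced by the Doob potential of $G_k$, and $W_{n-1,n}=w_n$. The *depth* of a ladder, its tail and its quantiles are

$$
D(x):=1\vee\max_{0\le k<n\le N}W_{k,n}(x_k|_{n-1}),\qquad F(s):=\Pi(D>s),\qquad F^{-1}(r):=\inf\{s\ge1:F(s)\le r\}.
$$

The depth is finite almost surely, so $F^{-1}(r)<\infty$ for $r>0$.

**Theorem 1.** *The following hold for all potentials and proposals of Section 2.1.*

*(a) There is a constant $C$, depending on the ladder, such that for all $\varepsilon\in(0,1)$,*

$$
C^{-1}F^{-1}(C\varepsilon)\ \le\ m_{\rm av}(\varepsilon)\ \le\ C\int_{\varepsilon/C}^1F^{-1}(r)\,\frac{dr}{r}\ \le\ C\,F^{-1}(\varepsilon/C)\log\frac C\varepsilon .
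$$

*In particular, ENCORE converges in total variation from $\Pi$-almost every start, and $F(s)\asymp s^{-p}$ implies $\beta(m)\asymp m^{-p}$.*

*(b) For every $p>0$,*

$$
\sum_{m\ge1}m^{p-1}\beta(m)<\infty\quad\Longleftrightarrow\quad q_n\big(W_{k,n}^{\,p+1}\big)<\infty\ \text{ for all }0\le k<n\le N.
$$

*(c) The following are equivalent:*

- *(i) every $w_n$ is $q_n$-essentially bounded above;*
- *(ii) $\mathrm{TV}(K_{0:m}(x,\cdot),\Pi)\le C\rho^m$ for some $C<\infty$ and $\rho<1$, all $m$, and $\Pi$-almost every $x$;*
- *(iii) the same bound holds with a finite constant $C(x)$.*

*If $w_n\le\bar w_n$ everywhere, then from every start, and with any invariant local moves, the distance is at most $\big(1-\prod_n\bar w_n^{-(N+2)}\big)^{\lfloor m/(2N+3)\rfloor}$.*

The proof is in Appendix A. Yu et al. remark that unbounded tilts would require a drift condition. By part (c), no argument can give a geometric rate for the exchange dynamics once a weight is unbounded above.

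The case $p=1$ links parallel and sequential control. With multinomial resampling at every level, the SMC estimator of $Z_k$ has asymptotic relative variance $\sum_{n>k}(q_n(W_{k,n}^2)-1)$ (Del Moral, 2004, Ch. 9). So ENCORE has summable mixing coefficients exactly when all these variances are finite. In that case, stationary averages of every bounded function of the output obey a central limit theorem (Ibragimov and Linnik, 1971, Theorem 18.5.4, applied to blocks of two iterations).

### 3.2 Dependence on the Ladder

Explicit constants require a measure of the quality of the potentials. The function $a_n:=Q_nw_n$ is proportional to $P_{n-1|n}G_{n-1}/G_n$ and does not depend on the proposal. Put

$$
\kappa_n:=\frac{\sup a_n}{\inf a_n},\qquad \kappa:=\prod_{n=1}^N\kappa_n,\qquad \Theta:=\max_{1\le n\le N+1}\ \frac{\sup w_n}{\inf a_n}\prod_{j<n}\kappa_j .
$$

Then $\kappa=1$ exactly when the potentials satisfy the Doob recursion up to constants. With $\gamma:=\max_n\gamma_n$, we have $1\le\Theta\le\min\{\Gamma,\kappa\gamma\}$.

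**Theorem 2.** *There is a universal constant $c$ such that the following hold.*

*(a) If $\Gamma<\infty$, then $m_{\rm mix}\le cN^5\,\Theta\log(2N\Theta\gamma)\le 2cN^5\,\Gamma\log(2N\Gamma)$.*

*(b) For any prescribed $\gamma_1,\dots,\gamma_N\in[1,\infty)$, some ladder with these weight ranges has $m_{\rm mix}\ge\Gamma/4$.*

*(c) If $\kappa<\infty$, $s\ge1$, $\varepsilon\in(0,1)$ and $m\ge cN^5\kappa s\log(2N\kappa s/\varepsilon)$, then*

$$
\beta(m)\le\varepsilon+\frac{4m}{s}\sum_{n=1}^N\pi_{n-1}(w_n>s).
$$

The proof is in Appendix B. Under the hypothesis of Yu et al., parts (a) and (b) determine the largest possible mixing time up to a factor polynomial in $N$ and $\log\Gamma$. Part (c) allows zero and unbounded weights.

### 3.3 Diffusion Models

Take states in $\mathbb R^d$, times $t_n=n/N$ and potentials $G_{t_n}$ from a path $(G_t)$ with $G_{t=1}\equiv1$. Let $g_t:=\sigma_t^\top\nabla\log G_t$. At $t=t_n$ the proposal is

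$$
z_{n-1}=z_n+\frac{b_t(z_n)+\mathbf 1_{\rm guided}\,\sigma_tg_t(z_n)}{N}+\frac{\sigma_t\,\xi}{\sqrt N},\qquad\xi\sim N(0,I),
$$

and the sampler is the unguided step. Assume that $\sigma_t$ is invertible, and that $b_t$, $\sigma_t$, $\partial_t\log G_t$, $\nabla\log G_t$ and $\nabla^2\log G_t$ are uniformly bounded.

**Corollary 3.**

*(a) For either proposal and fixed $\varepsilon$, $m_{\rm av}(\varepsilon)=O(N^5\log N)$ as $N\to\infty$.*

*Suppose also that $\log G_t$ is uniformly bounded.*

*(b) The unguided ladder has $m_{\rm mix}=O(N^5\log N)$.*

*(c) Fix $N$ and suppose $V:=N^{-1}\max_{1\le n<N}\sup_z\|g_{t_n}(z)\|^2>0$. The guided ladder is not geometrically ergodic, and*

$$
\log\beta(m)\sim-\frac{(\log m)^2}{2V}\qquad(m\to\infty).
$$

The proof is in Appendix C. Yu et al. show that guidance lowers the average rejection rate on fine ladders. Part (c) identifies its cost. A rare step against the guidance receives a very large weight and then stays in memory for a long time.

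### 3.4 Related Work

**Parallel tempering.** Syed et al. (2022) analyse the even–odd schedule, and Surjanovic et al. (2024) prove uniform ergodicity of its target marginal. Both assume efficient local exploration, which we do not. Spectral gap bounds based on local moves are given by Madras and Zheng (2003), Woodard et al. (2009), Lee and Shen (2023) and Rudzis (2026). We borrow from the first two the idea of carrying one replica to the reference level in order to replace it. Lemma A.1 refines the all-accept argument of Yu et al.

**Unbounded weights.** For $N=1$, ENCORE is an independence sampler and Theorem 1 reduces to known results. The criterion in (c) is then due to Mengersen and Tweedie (1996). Subgeometric rates appear in Roberts and Rosenthal (2011), Andrieu et al. (2022) and Deligiannidis et al. (2024). Andrieu et al. (2018) prove a boundedness criterion for iterated conditional SMC. For $N>1$, replicas can block one another, and the incremental weights no longer determine the rate (Section 4).

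**Backtracking and SMC.** A single trajectory that is repeatedly extended and truncated performs the walk of Sinclair and Jerrum (1989), which Rohatgi et al. (2025) apply to generative models. Golowich et al. (2026) and Zhu and Lu (2026) bound the error of SMC with imperfect potentials. The latter use a Bellman error similar to our $\kappa_n$.

**Functional inequalities.** Our upper bounds combine weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022) with dissipation accumulated over a time window (Albritton et al., 2024; Eberle et al., 2025; Dubail, 2026). Grothaus and Wang (2019) use weak Poincaré inequalities for degenerate diffusions.

## 4 Examples

**Constraints and Boltzmann tilts.** Let $G_0$ be an indicator, or $e^{-U}$ with $U$ bounded below. Use the unguided proposal, and clip $G_1,\dots,G_{N-1}$ to a compact subinterval of $(0,\infty)$. The weights are bounded above, so the chain is uniformly ergodic by Theorem 1(c), even when $\Gamma=\infty$.

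**Incremental weights do not determine the rate.** Take $N=2$, $\eta(z>r)=r^{-\alpha}$ on $[1,\infty)$ with $\alpha>2$, identity transitions and proposals, $G_1(z)=z$ and $G_0(z)=z^2$. Both incremental weights are proportional to $z$, whereas $W_{0,2}\propto z^2$. Hence $\beta(m)\asymp m^{-(\alpha-2)/2}$. For $3<\alpha\le4$, both incremental weights have finite variance, yet $\sum_m\beta(m)=\infty$.

## 5 Limitations and Future Work

The constant in Theorem 1(a) is not optimised, and for tails lighter than any polynomial a factor $\log(1/\varepsilon)$ can separate the bounds. The lower bounds concern the whole ladder without local moves. The output alone, or a chain with good local moves, may converge faster. We do not claim that the power $N^5$ is optimal, and the bound of Yu et al. remains smaller when $\Gamma=1+O(1/N)$. Their statements on rejection and restart rates are unaffected by our results.

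## Appendix A. Proof of Theorem 1

Appendices A and B use only that $Q_n$ extends a trajectory by one state and that $\pi_{n-1}=w_nq_n$. They therefore also apply to path-dependent proposals and weights. In this appendix, $C$ depends only on the ladder and may change between lines. Norms and variances are taken under $\Pi$ unless stated otherwise.

### A.1 Sweeps, Good Trajectories and Rays

**Lemma A.1 (Sweep).** *Fix an iteration $b$, and let $m_0\in\{b-2N-2,\,b-2N-1\}$ have the parity of $N+1$. Write $(n,m)$ for exchange $n$ at iteration $m\equiv n$, and call it* swept *if $m_0+N+1-n\le m\le b$. Suppose all swept exchanges are accepted. Then their upper inputs, and all replicas present after iteration $b$, are built from swept proposals alone, by truncations and any local moves.*

*Proof.* The upper input of $(N+1,m)$ is empty. For $n\le N$, the upper input of a swept $(n,m)$ was proposed by $(n+1,m-1)$, which is swept.

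Consider level $n$ after iteration $b$. If $n\not\equiv b$, its replica was proposed by $(n+1,b)$. If $n\equiv b$, it was proposed by $(1,b-n-1)$, waited one iteration at level $0$, and was truncated by $(1,b-n+1),\dots,(n,b)$. All these exchanges are swept because $b-n-1\ge m_0+N$. ∎

**Lemma A.2 (Good trajectories).** *There are $L\ge1$ and sets $\mathcal G_n\subset\mathbb X_n$, with $\mathcal G_{N+1}$ containing the empty trajectory, such that for $1\le n\le N+1$,*

$$
\mathcal T\mathcal G_{n-1}\subset\mathcal G_n,\qquad L^{-1}\le w_n\le L\ \text{ on }\mathcal G_{n-1},\qquad Q_n(\mathcal G_{n-1}\mid y)\ge L^{-1}\ \text{ for }y\in\mathcal G_n .
$$

*Proof.* Let $H_0:=\{L^{-1}\le w_1\le L\}$ and, for $1\le n\le N$,

$$
H_n:=\{y:\ L^{-1}\le w_{n+1}(y)\le L,\ \ Q_n(H_{n-1}\mid y)\ge L^{-1}\}.
$$

By induction on $n$, $H_n$ increases to $\{W_{0,n+1}>0\}$ as $L\to\infty$. Since $\eta(W_{0,N+1})=1$, we have $\eta(H_N)\ge L^{-1}$ for large $L$. Take $\mathcal G_n:=\{y: y|_j\in H_j\text{ for }n\le j\le N\}$. ∎

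Call a replica *good* if it lies in the set $\mathcal G_n$ of its level, and *bad* otherwise. Let $B_j$ be the set of ladders with at most $j$ bad replicas. Then $B_{N+1}$ is the whole space, and $\Pi(B_0)>0$ because $\pi_{n-1}(\mathcal G_{n-1})\ge L^{-2}\pi_n(\mathcal G_n)$.

On $B_0$, each exchange dominates $L^{-3}$ times the move that draws $u$ from $Q_n$ conditioned on $\mathcal G_{n-1}$ and accepts it. These moves preserve $B_0$. By Lemma A.1, there is a probability measure $\zeta_b$, independent of $x$ and $m$, such that

$$
K_{m:b}(x,\cdot)\ge L^{-3(N+1)(b-m)}\,\zeta_b\qquad\text{for }x\in B_0,\ m\le b-2N-3. \tag{4}
$$

**Dissipation.** Fix $T\ge1$ and $f\in L^2(\Pi)$. Put $M:=K_{-T:T}$ and $f_m:=K_{m:T}f$ for $|m|\le T$. Define

$$
\mathcal E_m:=\|f_m\|^2-\|f_{m-1}\|^2,\qquad \mathcal E:=\sum_{-T<m\le T}\mathcal E_m=\|f\|^2-\|Mf\|^2 .
$$

Since $f_{m-1}=K_mf_m$ and $K_m$ is reversible,

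$$
\int\Pi(dx)\,K_{m\vee m'}(x,dx')\,\big(f_m(x)-f_{m'}(x')\big)^2=\mathcal E_{m\vee m'}\qquad\text{whenever }|m-m'|=1. \tag{5}
$$

**Rays.** The *ray* from level $k$ at time $m$ is the sequence $m_n:=m\pm(n-k)$, $k\le n\le N+1$, with the plus sign if $k\equiv m$ and the minus sign otherwise. In both cases $K_{m_{n-1}\vee m_n}$ contains exchange $n$. A replica can therefore climb one level per step along its ray, which may run backwards in time.

### A.2 A Weak Poincaré Inequality

**Proposition A.3.** *Let $T:=(N+2)^2$, and let $M$ be a product of $2T$ consecutive kernels $K_m$. For $0\le f\le1$ and $s\ge1$,*

$$
\operatorname{Var}(Mf)\le C\big(s(\|f\|^2-\|Mf\|^2)+F(s)\big).
$$

*Proof.* The parity of the window plays no role, so we use the notation above. Let $\bar f:=\zeta_T(f)$ and

$$
e_j(m):=\int_{B_j}(f_m-\bar f)^2\,d\Pi .
$$

We remove the bad replicas one at a time, starting from the highest. Because each is removed separately, their depths are never multiplied together.

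*Step 1: no bad replicas.* Let $|m|\le(N+1)^2=T-2N-3$ and $x\in B_0$. By Jensen's inequality and (4),

$$
(f_m(x)-\bar f)^2\le C\int K_{m:T}(x,dx')\,(f_m(x)-f(x'))^2 .
$$

Integration gives $e_0(m)\le C(\|f\|^2-\|f_m\|^2)\le C\mathcal E$.

*Step 2: a path that removes one bad replica.* Let $B_{j,k}$ be the set of ladders with exactly $j\ge1$ bad replicas, the highest at level $k$. Start $Y_k$ from the restriction of $\Pi$ to $B_{j,k}$, without normalising. Along the ray from $(k,m)$, obtain $Y_n$ from $Y_{n-1}$ by applying $K_{m_{n-1}\vee m_n}$ with two changes:

- every proposal from a good upper replica is conditioned to be good;
- exchange $n$ is always accepted.

Good replicas stay good under these moves. By induction, level $n$ of $Y_n$ holds the prefix of the original level-$k$ replica, and all higher levels are good. In particular, each forced exchange has a good upper input. The last step discards the climbing replica, so $Y_{N+1}\in B_{j-1}$.

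*Step 3: the law of the path.* We claim that

$$
\operatorname{Law}(Y_n)\le C\,h_{k,n}(x_n)\,\Pi(dx). \tag{6}
$$

This holds for $n=k$. Assume it for $n-1$. Conditioning a proposal multiplies its density by at most $L$. Hence the law of $(Y_{n-1},Y_n)$ is at most $C$ times a product measure. Its factors are the stationary measures of the idle levels and of the other exchanges, together with

$$
W_{k,n}(v)\,q_n(dv)\ \mathbf 1_{\mathcal G_{n-1}}(u)\,q_n(du) \tag{7}
$$

for exchange $n$. By (3), the first factor of (7) gives $\mathcal Tv$ the law $h_{k,n}\pi_n$. The second factor is at most $L\pi_{n-1}(du)$. This proves (6). Since $h_{k,N+1}=1$, the endpoint satisfies $\operatorname{Law}(Y_{N+1})\le C\,\Pi|_{B_{j-1}}$.

*Step 4: the cost of one step.* Put $\Phi:=h_{k,n-1}\vee W_{k,n}$. For good $u$,

$$
W_{k,n}(v)=\Phi(v)\min\{w_n(v),1\}\le L\,\Phi(v)\min\{w_n(v),w_n(u)\}.
$$

Comparing (7) with (2) shows that

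$$
\operatorname{Law}(Y_{n-1},Y_n)\le C\,\Phi(x_{n-1})\,\Pi(dx)\,K_{m_{n-1}\vee m_n}(x,dx'). \tag{8}
$$

To bound the tail of $\Phi$, take $k<i\le N$ and $H:=\{h_{k,i}>2s\}$. By (3),

$$
\nu_{k,i}(H)=\int_{\mathcal T^{-1}H}W_{k,i}\,dq_i\le\nu_{k,i-1}(W_{k,i}>s)+s\,\pi_i(H)\le F(s)+\tfrac12\nu_{k,i}(H).
$$

So $\nu_{k,i}(H)\le2F(s)$. Together with $h_{k,k}=1$ and $W_{k,N+1}=h_{k,N}$, this gives $\nu_{k,n-1}(\Phi>2s)\le3F(s)$ for all $k<n\le N+1$.

The level-$(n-1)$ replica of $Y_{n-1}$ is a prefix of the original level-$k$ replica, so its law is at most $\nu_{k,n-1}$. Use (8) and (5) where $\Phi\le2s$, and use $0\le f\le1$ elsewhere. We obtain

$$
\int\big(f_{m_{n-1}}(Y_{n-1})-f_{m_n}(Y_n)\big)^2\le Cs\,\mathcal E+3F(s).
$$

*Step 5: induction.* Write $f_m(Y_k)-\bar f$ as the sum of these increments and $f_{m_{N+1}}(Y_{N+1})-\bar f$. Apply Cauchy–Schwarz and sum over $k$:

$$
e_j(m)\le C\Big(\max_{|m'-m|\le N+1}e_{j-1}(m')+s\,\mathcal E+F(s)\Big).
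$$

Iterating $N+1$ times from $m=0$ reaches only times $|m'|\le(N+1)^2$, where Step 1 applies. Therefore

$$
\operatorname{Var}(Mf)\le\operatorname{Var}(f_0)\le e_{N+1}(0)\le C(s\,\mathcal E+F(s)).\qquad∎
$$

### A.3 Part (a): the Upper Bound

We pass from variance to total variation by applying Proposition A.3 to a pair of chains.

*Step 1: a coupling.* Let $M:=K_{0:2T}$. By (4) and invariance, $\zeta_{2T}\ll\Pi$. Hence there are $\theta>0$ and a set $B'$ with $\Pi(B')>0$ such that

$$
M(x,dx')\ge\theta\,\mathbf 1_{B_0}(x)\,\mathbf 1_{B'}(x')\,\Pi(dx').
$$

Put $\mu:=\Pi\otimes\Pi$, $S:=M\otimes M$, $A:=B_0\times B_0$ and $A':=B'\times B'$. Define the sub-Markov kernel

$$
Rg:=Sg-\theta^2\,\mathbf 1_A\,\mu(g\mathbf 1_{A'}).
$$

The removed measure has equal marginals. Placing its mass on the diagonal gives a coupling of two copies of $M$, which we keep together once this part has been used. The probability that it has not been used after $i$ steps is $R^i1$. With norms in $L^2(\mu)$,

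$$
\beta(4Ti)\le\mu(R^{2i}1)\le\|R^{*i}1\|\,\|R^i1\|. \tag{9}
$$

*Step 2: an inequality for $R$.* Let $0\le g\le1$, let $\bar g$ be the mean of $g$ over $A'$, and put $\Delta:=\|g\|^2-\|Rg\|^2$. Since $0\le Rg\le Sg$,

$$
\Delta\ge\big(\|g\|^2-\|Sg\|^2\big)+\|Sg-Rg\|^2 .
$$

Both terms are non-negative. We draw three consequences.

- Since $Sg-Rg=\theta^2\mu(A')\,\bar g\,\mathbf 1_A$, we have $\bar g^2\le C\Delta$.
- The minorisation of $S$ on $A$ gives $\int_A(Sg-\bar g)^2d\mu\le C\Delta$, as in Step 1 of Proposition A.3.
- The Efron–Stein inequality bounds $\operatorname{Var}_\mu(Sg)$ by the sum of the expected variances in the two coordinates. Apply Proposition A.3 in the first coordinate to $(I\otimes M)g$, whose norm is at most $\|g\|$, and likewise in the second. This gives $\operatorname{Var}_\mu(Sg)\le C(s\Delta+F(s))$.

Now integrate over $A$ the inequality

$$
\mu(Sg)^2\le3\big[(\mu(Sg)-Sg)^2+(Sg-\bar g)^2+\bar g^2\big].
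$$

It follows that, for some $C_1\ge1$,

$$
\|Rg\|^2\le\|Sg\|^2\le C_1\big(s\Delta+F(s)\big). \tag{10}
$$

The adjoint $M^*$ is also a product of $2T$ consecutive kernels. The operator $R^*$ preserves positivity and has the same form as $R$, with $M^*$ in place of $M$ and with $A,A'$ interchanged. So (10) holds for $R^*$ as well.

*Step 3: iteration.* Let $\phi_i:=\|R^i1\|^2$ and $s_j:=F^{-1}(2^{-j}/(2C_1))$. The sequence $\phi_i$ decreases from one. If $\phi_{i+1}>2^{-j}$, then (10) gives $\phi_i-\phi_{i+1}\ge2^{-j}/(2C_1s_j)$. So $\phi_i$ falls from $2^{-j+1}$ to $2^{-j}$ in at most $2C_1s_j+1$ steps. The same holds for $R^*$, and (9) yields

$$
m_{\rm av}(2^{-j})\le C\sum_{i=1}^js_i. \tag{11}
$$

Take $j=\lceil\log_2(1/\varepsilon)\rceil$. As $F^{-1}$ is non-increasing, comparing the sum with an integral proves the upper bound. ∎

### A.4 Part (a): the Lower Bound

For $n\le N$ and $U\subset\mathbb X_{n-1}$, let

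$$
A(U):=\{x:\ x_j|_{n-1}\in U\text{ for some }j<n\}.
$$

An exchange $n'<n$ only permutes the level-$(n-1)$ prefixes of $x_0,\dots,x_{n-1}$. An exchange $n'>n$ does not touch these replicas. So the chain can leave $A(U)$ only through an accepted exchange $n$ with $v\in U$ and $u\notin U$.

Put $s:=2m$. By a union bound, there is a pair $k<n$ for which $U:=\{W_{k,n}>s\}$ and $A:=A(U)$ satisfy

$$
\Pi(A)\ge\nu_{k,n-1}(U)\ge\frac{2F(s)}{N(N+1)} .
$$

By (2), (3) and $q_n(w_n)=1$, the stationary probability of leaving $A$ in a given iteration is at most

$$
q_n(U)\le\nu_{k,n-1}(U)/s\le\Pi(A)/s .
$$

Each $\nu_{j,n-1}$ is absolutely continuous with respect to $q_n$, so $\Pi(A)\le1/4$ for all large $m$. For such $m$,

$$
\beta(m)\ge\int_A\big(K_{0:m}(x,A)-\Pi(A)\big)\,\Pi(dx)\ge\Pi(A)\Big(1-\frac ms-\Pi(A)\Big)\ge\frac{F(2m)}{2N(N+1)}. \tag{12}
$$

If (12) holds for $m\ge m_1$, then $F^{-1}(2N(N+1)\varepsilon)\le2\max\{m_1,m_{\rm av}(\varepsilon)\}\le2m_1m_{\rm av}(\varepsilon)$. This proves the lower bound. ∎

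### A.5 Part (b): Polynomial Ergodicity

By (3), the moment condition is equivalent to $\Pi(D^p)<\infty$. Its necessity follows from (12).

For sufficiency, a geometric series gives $(\sum_{i\le j}s_i)^p\le C_p\max_{i\le j}2^{(j-i)/2}s_i^p$. Hence, by (11),

$$
\sum_mm^{p-1}\beta(m)\le C_p\int_0^1m_{\rm av}(\varepsilon)^p\,d\varepsilon\le C_p\sum_j2^{-j}\sum_{i\le j}2^{(j-i)/2}s_i^p\le C_p\sum_i2^{-i}s_i^p\le C_p\,\Pi(D^p).\qquad∎
$$

### A.6 Part (c): Geometric and Uniform Ergodicity

*Bounded weights suffice.* Suppose $w_n\le\bar w_n$ everywhere. A proposal $u$ is then accepted with probability at least $w_n(u)/\bar w_n$, whatever the lower replica. In a window of $2N+3$ iterations, let every swept exchange accept with exactly this probability, and kill the chain otherwise. The resulting sub-Markov kernel lies below the true one. By Lemma A.1, it does not depend on the initial ladder.

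The thinning is rejection sampling. A descending replica with law $\pi_n$ survives exchange $n$ with probability $1/\bar w_n$ and then has law $\pi_{n-1}$. Invariant local moves preserve this law. At most $N+2$ replicas descend through the sweep, and they do so independently. So the surviving mass is at least $\prod_n\bar w_n^{-(N+2)}$, and Doeblin's argument gives the stated bound.

Under (i), replace $w_n$ by its minimum with its essential supremum. This changes $w_n$ only on a $q_n$-null set, so it does not change the chain from $\Pi$-almost every start. Hence (i) implies (ii), which implies (iii).

*Bounded weights are necessary.* A stationary Markov chain that converges geometrically from almost every start has exponentially decaying $\beta$-mixing coefficients (Nummelin and Tuominen, 1982, Theorem 2.1; Bradley, 2005, Theorem 3.7). We apply this to $K_{0:2}$. It then suffices to rule out exponential decay of $\beta$ when some $w_n$ is essentially unbounded.

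Let $A:=A(\{w_n>s\})$ and $p_s:=\Pi(A)$. Then $p_s>0$, and $p_s\to0$ as $s\to\infty$. Modify the chain by rejecting every proposal whose acceptance would leave $A$. The modified exchange $n$ is reversible for $\Pi(\cdot\mid A)$, and the other exchanges preserve this law. Start both chains from it.

Let $\alpha_i$ be the original acceptance probability of the proposal overruled at iteration $i$, and zero if there is none. The original chain stays in $A$ for $m$ iterations with probability $\widehat{\mathbb E}\prod_{i\le m}(1-\alpha_i)$, where $\widehat{\mathbb E}$ refers to the modified chain. An overruled proposal has $w_n(u)\le s<w_n(v)$. Since $p_s\ge\pi_{n-1}(w_n>s)$,

$$
\widehat{\mathbb E}\big[-\log(1-\alpha_i)\big]\le I(s):=\int_{\{w_n\le s\}}-\log(1-w_n/s)\,dq_n .
$$

By Jensen's inequality, the staying probability is at least $e^{-mI(s)}$. The first inequality of (12) then gives $\beta(m)\ge p_s(e^{-mI(s)}-p_s)$.

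By Tonelli's theorem,

$$
\int_1^\infty I(s)\,\frac{ds}s\le\int_0^1-\log(1-r)\,\frac{dr}r<\infty .
$$

So for every $\lambda>0$ there are arbitrarily large $s$ with $I(s)\le\lambda$. For these $s$, take $m:=\lfloor\lambda^{-1}\log(1/(2p_s))\rfloor$, which tends to infinity. Then

$$
\beta(m)\ge p_s^2\ge\tfrac14e^{-2\lambda(m+1)} .
$$

As $\lambda$ is arbitrary, $\limsup_m\beta(m)^{1/m}=1$. Thus (iii) implies (i). ∎

## Appendix B. Proof of Theorem 2

### B.1 Two Lemmas

The first lemma gives contraction in $L^2$. The second turns it into a bound from individual ladders, which may have probability zero.

**Lemma B.1 (Contraction).** *If $\Theta<\infty$, every product $M$ of $2N+2$ consecutive kernels satisfies*

$$
\operatorname{Var}(Mf)\le\Big(1-\frac1{1+(N+1)^2\Theta}\Big)\operatorname{Var}(f).
$$

*Proof.* Use the notation of Section A.1 with $T=N+1$. Let $J_n(f)$ be the $L^2(\Pi)$ distance from $f$ to the functions that do not depend on $x_n$. In particular, $J_{N+1}=0$.

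*One step along a ray.* Consider a step from $m=m_{n-1}$ to $m'=m_n$, with kernel $K:=K_{m\vee m'}$. Define $\widetilde K$ by changing exchange $n$ so that it draws $u$ from $w_n(u)Q_n(du\mid x_n)/a_n(x_n)$ and always accepts. The original acceptance probability is at least $w_n(u)/\sup w_n$, so

$$
\widetilde K\le\frac{\sup w_n}{\inf a_n}\,K .
$$

The law $\Pi\widetilde K$ has density $a_n(x_n)/a_n(\mathcal Tx_{n-1})\le\kappa_n$ with respect to $\Pi$.

Let $g$ be the average of $f_{m'}$ over $x_n$. Under $\widetilde K$, the input $x_{n-1}$ affects only level $n$ of the output. So $\widetilde Kg$ does not depend on $x_{n-1}$. By Jensen's inequality and (5),

$$
J_{n-1}(f_m)\le\|f_m-\widetilde Kf_{m'}\|+\|\widetilde K(f_{m'}-g)\|\le\Big(\frac{\sup w_n}{\inf a_n}\,\mathcal E_{m\vee m'}\Big)^{1/2}+\sqrt{\kappa_n}\,J_n(f_{m'}).
$$

*Summation.* Iterate along the ray from $(k,0)$, whose steps use distinct iterations. Cauchy–Schwarz gives $J_k(f_0)^2\le(N+1)\Theta\,\mathcal E$. By the Efron–Stein inequality,

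$$
\operatorname{Var}(Mf)\le\operatorname{Var}(f_0)\le\sum_{k=0}^NJ_k(f_0)^2\le(N+1)^2\Theta\,\big(\operatorname{Var}f-\operatorname{Var}Mf\big).
$$

Rearranging proves the lemma. ∎

The *stored weights* of a ladder $x$ are the numbers $w_n(x_k|_{n-1})$ with $k<n$.

**Lemma B.2 (Individual starts).** *Let $\Theta<\infty$, and let all stored weights of $x$ and $x'$ be at least $\theta\in(0,1]$. For a universal constant $c_0$ and every $\varepsilon\in(0,1)$,*

$$
\mathrm{TV}\big(K_{0:m}(x,\cdot),K_{0:m}(x',\cdot)\big)\le\varepsilon\qquad\text{when }m\ge c_0N^5\Theta\log\frac{2N\Theta}{\theta\varepsilon}.
$$

*Proof.* We perturb the proposals so that $x$ and $x'$ become atoms. The distance is non-increasing in $m$, so it suffices to treat

$$
m=(2N+2)i,\qquad i:=\Big\lceil c_1N^4\Theta\log\frac{2N\Theta}{\theta\varepsilon}\Big\rceil,
$$

for a large universal $c_1$. Put $\delta:=\varepsilon/(8(N+1)m)$, so that $\delta\le1/(8(N+1)\Theta)$.

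*Step 1: the perturbed ladder.* Mark the $2N+2$ replicas of $x$ and $x'$ and all their prefixes. For $1\le n\le N+1$ and each $y\in\mathbb X_n$ with a marked extension in $\mathbb X_{n-1}$, let

$$
Q'_n(\cdot\mid y):=(1-\delta)\,Q_n(\cdot\mid y)+\delta\,\mathrm{Unif}\{\text{marked extensions of }y\}.
$$

Elsewhere let $Q'_n:=Q_n$. Keep the weights up to normalisation, so that $\pi'_{n-1}\propto w_n\,\pi'_nQ'_n$ and the acceptance rule is unchanged. From a common start, the two chains can be coupled to agree for $m$ iterations, except with probability $(N+1)m\delta=\varepsilon/8$.

*Step 2: its constants.* We have $(1-\delta)a_n\le Q'_nw_n\le(1+\delta\Theta)a_n$. Therefore

$$
\Theta'\le\Theta\,(1+\delta\Theta)^N(1-\delta)^{-(N+1)}\le2\Theta .
$$

The new normalising constant of $w_n$ is at most $\sup w_n\le\Theta$, because $\inf a_n\le\pi_n(a_n)=1$. Each marked extension is proposed with probability at least $\delta/(2N+2)$. Hence

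$$
\Pi'(\{x\}),\ \Pi'(\{x'\})\ \ge\ \Big(\frac{\delta\theta}{(2N+2)\Theta}\Big)^{(N+1)^2}.
$$

*Step 3: conclusion.* Lemma B.1, applied to indicator functions in the perturbed ladder, gives

$$
\mathrm{TV}\big(K'_{0:m}(x,\cdot),\Pi'\big)\le\Pi'(\{x\})^{-1/2}\exp\Big(-\frac{i}{6(N+1)^2\Theta}\Big).
$$

The logarithm of the prefactor is $O\big(N^2\log(2N\Theta m/(\theta\varepsilon))\big)$. So the right side is at most $\varepsilon/4$ when $c_1$ is large, and likewise for $x'$. The triangle inequality completes the proof. ∎

### B.2 Parts (a) and (b): Bounded Weights

Since $q_n(w_n)=1$, every weight is at least $1/\gamma$. Apply Lemma B.2 with $\theta=1/\gamma$ and $\varepsilon=1/4$, and average over $x'\sim\Pi$. This proves (a).

For (b), take states in $\{0,1\}$, $\eta(\{1\})=\theta$, and identity transitions and proposals. Let $G_n(0)=1$ and $G_n(1)=\prod_{j>n}\gamma_j$. Only the two constant trajectories occur, and their weights at exchange $n$ have ratio $\gamma_n$. Transitions that change the state are null, and we assign them either of these two weights.

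Let $A$ be the event that some replica consists of ones. Then

$$
\frac{\theta\Gamma}{1+\theta\Gamma}\le\Pi(A)\le(N+1)\theta\Gamma .
$$

The chain can leave $A$ only by redrawing $x_N=1$, which has stationary probability at most $\theta$ per iteration. From $\Pi(\cdot\mid A)$, it is therefore still in $A$ at time $m\le\Gamma/4$ with probability at least $1-(1+\theta\Gamma)/4$. For small $\theta$, this exceeds $\Pi(A)+1/4$. ∎

### B.3 Part (c): Unbounded Weights

*Step 1: capping the weights without changing the target.* Let $r_n:=Q_n(1\vee(w_n/s))$, so that $1\le r_n\le1+a_n/s$. Define

$$
Q^\circ_n(du\mid y):=\frac{1\vee(w_n(u)/s)}{r_n(y)}\,Q_n(du\mid y),\qquad w_n^\circ(u):=(w_n(u)\wedge s)\,r_n(\mathcal Tu).
$$

Since $w^\circ_nQ^\circ_n=w_nQ_n$, the laws $\pi_n$ and the functions $a_n$ are unchanged. Also $\sup w^\circ_n\le s+\sup a_n\le2s\sup a_n$, so $\Theta^\circ\le2s\kappa$.

*Step 2: the capped chain mixes.* We have $h_{k,n}\le\prod_j\sup a_j\le\kappa$. Hence

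$$
\nu_{k,n-1}(w^\circ_n<\theta)\le\kappa\,\pi_{n-1}(w^\circ_n<\theta)\le\kappa\theta .
$$

Take $\theta:=\varepsilon/(4N^2\kappa)$. Two independent draws from $\Pi$ then have all capped stored weights at least $\theta$, except with probability $\varepsilon/2$. Lemma B.2 with accuracy $\varepsilon/2$ gives $\beta^\circ(m)\le\varepsilon$ for the stated $m$.

*Step 3: comparison.* The measure (2) equals

$$
\pi_{n-1}(dv)\,\pi_{n-1}(du)\,\min\{1/w_n(v),\,1/w_n(u)\},
$$

and the same formula holds for the capped chain with $w_n^\circ$. The accepted moves determine the kernel. So the $\Pi$-averaged total variation between the two versions of exchange $n$ is at most the $L^1$ distance between these two measures, which is at most

$$
2\,\pi_{n-1}\big(|1/w_n-1/w_n^\circ|\big)\le2\|q_n-q_n^\circ\|_1\le4\,\pi_n(r_n-1)=4\,q_n\big((w_n/s-1)_+\big)\le\frac4s\,\pi_{n-1}(w_n>s).
$$

Both chains preserve $\Pi$, so these errors add over exchanges and iterations. Adding $\beta^\circ(m)$ proves (c). ∎

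## Appendix C. Proof of Corollary 3

*Parts (a) and (b).* Here $C$ does not depend on $N$. For a sampler step, let $\ell:=\log G_{t_{n-1}}(z_{n-1})-\log G_{t_n}(z_n)$. The derivative bounds and a second-order Taylor expansion give

$$
|\ell|\le\frac{C(1+\|\xi\|)}{\sqrt N},\qquad \big|\mathbb E[\ell\mid z_n]\big|\le\frac CN .
$$

By Jensen's inequality and $e^\ell\le1+\ell+\ell^2e^{|\ell|}$, we get $\mathbb E[e^\ell\mid z_n]=e^{O(1/N)}$ uniformly in $z_n$. Hence $\kappa\le C$ and $Z_{n-1}/Z_n=e^{O(1/N)}$.

For the guided proposal with noise $\xi$,

$$
\log\frac{dP_{n-1|n}}{dQ_{n-1|n}}=-\frac{g_{t_n}^\top\xi}{\sqrt N}-\frac{\|g_{t_n}\|^2}{2N}.
$$

So for either proposal, $|\log w_n|\le C(1+\|\xi\|)/\sqrt N$. For a large constant $s$, the event $w_n>s$ forces $\|\xi\|^2>N$. Cauchy–Schwarz gives

$$
\pi_{n-1}(w_n>s)\le q_n(w_n^2)^{1/2}\,\mathbb P(\|\xi\|^2>N)^{1/2}\le Ce^{-N/8}.
$$

Theorem 2(c) with accuracy $\varepsilon/2$ now proves (a). For the unguided ladder with bounded $\log G_t$, we have $\gamma\le C$ and $\Theta\le\kappa\gamma\le C$. Theorem 2(a) proves (b).

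*Part (c).* Now $N$ is fixed. Since the log-potentials are bounded, each $\pi_k$ is within constant factors of the path law of the sampler. Likewise, $W_{k,n}$ is within constant factors of $dP_{n-1|n}/dQ_{n-1|n}$.

Under the sampler and given $z_n$, the logarithm of this derivative is Gaussian, with variance $\|g_{t_n}(z_n)\|^2/N\le V$ and mean equal to half its variance. For $n<N$, the state $z_n$ has a positive density. So, for a maximising $n$, the variance exceeds any given $V'<V$ with positive probability. Gaussian tail bounds give

$$
\log F(s)\sim-\frac{(\log s)^2}{2V},\qquad\text{hence}\qquad \log F^{-1}(r)\sim\sqrt{2V\log(1/r)} .
$$

On this scale the constants and the logarithmic factor in Theorem 1(a) are negligible. Thus $\log m_{\rm av}(\varepsilon)\sim\sqrt{2V\log(1/\varepsilon)}$, and inverting gives the stated rate. One of the weights is essentially unbounded, so Theorem 1(c) excludes geometric ergodicity. ∎
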